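# GHOST: Gaussianized Huber Estimation and the Sharp Limit of Robust Inference in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust mean estimators have sharp deviation bounds, but calibrated inference needs their distribution. We ask when an estimator can be Gaussian in total variation, uniformly over heavy-tailed and contaminated data. We introduce *GHOST*, the Gaussianized Huber One-Step Transform. It averages randomly weighted Huber scores and adds Gaussian noise whose covariance is reduced by the same scores. Suppose the data have $q$ moments, effective dimension $d$, and $b$ adversarial replacements. An efficient estimator with vanishing total variation error exists if and only if $(1+b)(d+b)=o(n^{(q-2)/(q-1)})$. In this range, every procedure for the Gaussian shift model keeps its asymptotic guarantees. Above the threshold, and up to $(1+b)(d+b)=n$, we determine the unavoidable variance inflation within constants. For bounded data, the total variation error can be made smaller than any power of $n$. We also treat unknown covariances and kernel mean embeddings.

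## 1 INTRODUCTION

Much of statistical theory is written for one Gaussian observation of an unknown mean. That model supports exact confidence sets, inference after selection, multiple testing, and sharp adaptive estimation. Heavy-tailed data usually reach this theory through a central limit theorem. Such a theorem restricts the dimension or the class of events.

You and Cho (2026) seek robustness, efficiency, and inference from a single estimator. Their HOMER is a radial Huber center of block means. Under a third moment, it permits asymptotic inference on fixed finite-dimensional projections. They report undercoverage in simulations. They leave open finite-sample calibration and projections that grow or depend on the data.

We study the strongest form of this goal. Normalize the covariance to be at most $I$. We seek an estimator whose law is close to $\mathcal N(\mu,\gamma I/n)$ in total variation, with $\gamma$ near one. This controls all events at once. The sample mean fails whenever the data are discrete. Adding independent spherical noise to it requires $\gamma\gtrsim\sqrt d$ in $\mathbb R^d$, because the data covariance could be $0$ or $I$.

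GHOST instead makes the noise depend on the data. Given small normalized scores $x_i$ and a standard Gaussian $G$, it forms
$$
\sum_i w_ix_i+\Big(I-\sum_i u_i\,x_i\otimes x_i\Big)^{1/2}G .
$$
The conditional Laplace transform at $t$ is $e^{\|t\|^2/2}\prod_i\exp(w_is_i-u_is_i^2/2)$, where $s_i=\langle t,x_i\rangle$. We choose random multipliers with
$$
\mathbb E\exp(ws-us^2/2)=1+s+O(s^R),\qquad \mathbb Eu\approx1 .
$$
Each averaged factor is then nearly affine in $x_i$. Its expectation sees the mean of the data and almost nothing else.

**Contributions.** Put $K=(1+b)(d+b)$.

1. **Inference.** We prove a dimension-free total variation bound for this construction. It requires no density or symmetry. For scores of norm at most $\tau$, the error is $\delta$ once $n\gtrsim\tau^2\log^4(n/\delta)$.
2. **Robustness.** For $K\le n$ and a small fixed total variation error, the least possible $\gamma$ has order $\max\{1,K^{1-1/q}n^{2/q-1}\}$. GHOST attains it. The lower bound covers all randomized estimators, and no logarithmic factor is lost.
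3. **Efficiency.** Vanishing error with $\gamma\to1$ is possible exactly when $K=o(n^{(q-2)/(q-1)})$. Without contamination, the same threshold holds for an unknown covariance.

The appendix gives all proofs.

## 2 RELATED WORK

**Robust means and Gaussian approximation.** Optimal deviation bounds under heavy tails are well developed (Catoni, 2012; Lugosi and Mendelson, 2021). Geometric medians and Huber centers are analyzed by Minsker (2015), Minsker and Strawn (2024), and Mathieu (2022). These results bound the size of the error, not its law.

For the sample mean, the convex-set bound of Bentkus (2003) needs $d=o(n^{2/7})$ under third moments. Zhai (2018) reaches $d\approx n^{2/5}$ for vectors of norm $O(\sqrt d)$. Eldan et al. (2020) obtain entropic bounds under log-concavity. Larger dimensions are possible for rectangles (Chernozhukov et al., 2017) and balls (Naumov et al., 2026). Resende (2024) treats maxima of trimmed means under contamination. Smooth functionals can be debiased one at a time (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). By changing the estimator, we cover all measurable sets. The range is $d=o(n^{1/2})$ under three moments, and its exponent tends to one as $q$ grows.

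**Comparison of experiments.** Our criterion is a deficiency in the sense of Le Cam (1964). Asymptotic equivalence gives such comparisons for specified smooth models (Brown and Low, 1996; Nussbaum, 1996). Average-case reductions convert specified source families into Gaussians (Brennan and Bresler, 2020; Lou et al., 2024). Here the source law is unknown apart from moment bounds. To our knowledge, the threshold and the multiplier construction are new.

**Borrowed ideas.** Completing a martingale's variance with Gaussian noise is classical (Bolthausen, 1982). A walk that preserves a Gaussian law appears in Liu et al. (2022). We also use moment-matched multipliers (Mammen, 1993), Gauss–Hermite moment matching (Diakonikolas et al., 2017), and Poisson products (Beskos et al., 2006). The clipping bias is bounded as in Kamath et al. (2020). Screening is a form of resilience (Steinhardt et al., 2018), which we verify by Gaussian smoothing (Catoni and Giulini, 2017). One step of the lower bound is a fingerprinting identity (Bun et al., 2014; Dwork et al., 2015).

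## 3 GHOST IN HILBERT SPACE

Fix an orthonormal basis of a real separable Hilbert space $\mathcal H$. Write $\mathcal N(\theta,\Gamma)$ for the law of the Gaussian coordinate sequence with mean $\theta$ and covariance $\Gamma$. In infinite dimension, $\mathcal N(\theta,\sigma^2I)$ is the usual white noise model on $\mathbb R^{\mathbb N}$. Estimators take values in the same sequence space.

Let $q\ge2$, $\kappa\ge\sqrt q$, and let $d\le\dim\mathcal H$ be a positive integer. The class $\mathcal P(q,\kappa,d)$ contains the laws, with arbitrary mean $\mu$, such that
$$
\operatorname{Cov}(X)\preceq I,\qquad
\sup_{\|v\|=1}\mathbb E|\langle v,X-\mu\rangle|^q\le\kappa^q,\qquad
\mathbb E\|X-\mu\|^q\le\kappa^qd^{q/2}. \tag{1}
$$
In $\mathbb R^d$, the second condition implies the third by Minkowski's inequality.

An adversary sees an iid sample of size $n$ and replaces at most $b$ observations. It knows the law and the estimator, but not the estimator's random draws. A randomized estimator is **$(\gamma,\varepsilon)$-Gaussian** if
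$$
\mathrm{TV}\{\mathcal L(\hat\mu),\ \mathcal N(\mu,\gamma I/n)\}\le\varepsilon
$$
for every law in the class and every such adversary.

### 3.1 Multipliers

Let $H_r$ be the probabilists' Hermite polynomials. Put $c_r(w,u)=u^{r/2}H_r(w/\sqrt u)$, so that $e^{ws-us^2/2}=\sum_rc_rs^r/r!$.

**Proposition 1 (Nearly affine multipliers).** Let $R\ge3$ be an integer, $0<\eta\le1/10$, and $U=6561R^3/\eta^2$. There is an explicit finitely supported pair $(w,u)$ with $|w|\le U$, $1\le u\le U$, and
$$
\mathbb Ew=1,\qquad \mathbb Eu\le1+\eta,\qquad
\mathbb Ec_r=0\ \ (2\le r<R),\qquad
c_r^2\le(25U)^rr!\ \ (r\ge R).
$$

The pair usually equals $(1,1)$. Rare large values cancel the higher terms at little cost in variance. For $R=3$, the constant pair $(1,1)$ already has these properties with $U=1$.

### 3.2 Gaussian completion

Let $x,x',x_1,x_2,\ldots$ be iid in $\mathcal H$. Independently, draw iid multipliers and $N\sim\mathrm{Poisson}(\lambda)$. Given these variables, draw
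$$
Y\sim\mathcal N\Big(\sum_{i\le N}w_ix_i,\ (I-S)_+\Big),\qquad
S=\sum_{i\le N}u_i\,x_i\otimes x_i. \tag{2}
$$

**Theorem 2 (Gaussian completion).** If $50U\|x\|^2\le\eta$ almost surely, then
$$
\mathrm{TV}\{\mathcal L(Y),\mathcal N(\lambda\mathbb Ex,I)\}
\le\mathbb P\{\|S\|_{\rm op}>1-\eta\}
+\lambda\left\{\mathbb E\left|\frac{25U}{\eta}\langle x,x'\rangle\right|^R\right\}^{1/2}.
$$
The last term is at most $\lambda2^{-R/2}$.

Let $\Psi_\tau(y)=y\min\{1,\tau/\|y\|\}$ be the canonical Huber score. Given a center $\tilde\mu$, GHOST uses
$$
\sigma^2=\frac\gamma n,\qquad \lambda=(1-\eta)n,\qquad
x_i=\frac{\Psi_\tau(X_i-\tilde\mu)}{\lambda\sigma},\qquad
\hat\mu=\tilde\mu+\sigma Y. \tag{3}
$$
Here $Y$ follows (2), with $N$ replaced by $\min\{N,n\}$.

**Corollary 3 (Finite-sample law).** Let the data be uncontaminated, $\tilde\mu$ nonrandom, and $\tau\ge1$. Suppose $\xi=\Psi_\tau(X-\tilde\mu)$ satisfies $\mathbb E\,\xi\otimes\xi\preceq I$. For $0<\delta<1$, take $\gamma=1+8\eta$ and $R=\lceil2\log_2(3n/\delta)\rceil$. There is an absolute $C$ such that
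$$
n\ge C\tau^2\{\log(3n/\delta)/\eta\}^4
\quad\Longrightarrow\quad
\mathrm{TV}\{\mathcal L(\hat\mu),\mathcal N(\tilde\mu+\mathbb E\xi,\gamma I/n)\}\le\delta .
$$

The target equals $\mu$ when $\|X-\tilde\mu\|\le\tau$. Skewness then causes no error of order $n^{-1/2}$. For $\tau^2\asymp d$, the dimension may reach $n$ up to logarithms.

## 4 ROBUSTNESS AND THE SHARP THRESHOLD

Define
$$
K=(1+b)(d+b),\qquad D=K^{1-1/q}\,n^{2/q-1}.
$$

**Theorem 4 (Optimal variance inflation).** There are absolute constants $0<\varepsilon_0\le1/2$ and $C_0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $K\le n$.

1. A $(\gamma,\varepsilon)$-Gaussian estimator exists whenever
$$\gamma\ge\max\{1+\varepsilon,\ C_{q,\kappa,\varepsilon}D\}.$$
2. Every $(\gamma,\varepsilon)$-Gaussian estimator satisfies
$$\gamma\ge\max\{1-C_0\varepsilon,\ c_q\,\varepsilon^{-1/q}D\}.$$

The positive constants depend only on their subscripts.

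**Corollary 5 (Necessary and sufficient condition).** Fix $q$ and $\kappa$, and let $\mathcal H,d,b$ depend on $n$. The following are equivalent.

1. There are $(\gamma_n,\varepsilon_n)$-Gaussian estimators with $\gamma_n\to1$ and $\varepsilon_n\to0$.
2. There are such estimators with $\gamma_n$ bounded and $\varepsilon_n\to0$.
3. $(1+b)(d+b)=o\big(n^{(q-2)/(q-1)}\big)$.

Under three moments, the condition is $(1+b)(d+b)=o(\sqrt n)$. Under two moments, it never holds, and the inflation has order $\sqrt K$. Accepting a constant loss of efficiency does not enlarge the range.

**Constants and proof sketch.** For the upper bound, we clip at $\tau\asymp\sqrt{\gamma n/(1+b)}$. The standardized bias and the remainder in Theorem 2 are both $O\{(D/\gamma)^{q/2}\}$. A screening step then limits the joint effect of any $b$ scores. Section 7 lists the steps.

The lower bound hides the mean in about $\sqrt K$ rare observations. They lie in an unknown subspace of half the dimension. A correctly centered estimator must correlate with them. If a few observations carry this correlation, the estimator has too much energy in the hidden subspace. If many share it, the adversary can fix $b$ of them and shift the law. Appendices A.4 and A.5 give the details. The dependence on $\varepsilon$ is not claimed to be optimal.

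## 5 APPLICATIONS IN HILBERT SPACES

**Transfer of Gaussian procedures.** Let $\hat\mu$ be $(\gamma,\varepsilon)$-Gaussian and $Z\sim\mathcal N(\mu,\gamma I/n)$. For every measurable $\phi$ with values in $[0,1]$,
$$
|\mathbb E\phi(\hat\mu,\mu)-\mathbb E\phi(Z,\mu)|\le\varepsilon. \tag{4}
$$
Thus coverage, level, power, false discovery rate, and bounded risk all transfer. The estimator does not need to know which procedure will follow. In particular, (4) covers contrasts selected from $\hat\mu$, nonsmooth functionals, and arbitrary norms.

In $\mathbb R^d$, the class contains $\mathcal N(\mu,I)$. Consider any set of means and any loss in $[0,1]$. Its minimax risk therefore lies between the Gaussian minimax risks at variances $1/n$ and $\gamma/n$, up to $\varepsilon$.

**Functional mean curves.** The parameter $d$ in (1) is an effective dimension. For curves in $L^2[0,1]$, no basis truncation is required. Below the threshold, contaminated heavy-tailed curves yield a white noise observation of the mean curve, with vanishing error. No smoothness of that curve is assumed.

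**Kernel mean embeddings.** A kernel bounded by one gives features with $\|X\|\le1$. The next result needs no other assumption on their law.

**Corollary 6 (Bounded features).** Suppose $\|X\|\le1$, $b=0$, and $\Sigma=\operatorname{Cov}(X)$ is unknown. Let $0<\eta\le1/10$, $0<\delta<1$, and $\rho=C\{\log(3n/\delta)/\eta\}^4/n\le1$, with $C$ absolute. There is a randomized pair $(\hat\mu,\hat\Gamma)$ such that, with probability at least $1-\delta$ over a pilot subsample,
$$
\hat\Gamma\preceq(1+C\eta)(\Sigma+\rho I),\qquad
\mathrm{TV}\{\mathcal L(\hat\mu\mid\text{pilot}),\mathcal N(\mu,\hat\Gamma/n)\}\le\delta .
$$
The operator $\hat\Gamma$ is a function of the pilot.

## 6 EFFICIENCY AND INFERENCE

### 6.1 Unknown covariance

Theorem 4 uses a known covariance bound. The next result attains the covariance of each individual law.

**Corollary 7 (An efficient pivot).** Let $\mathcal H=\mathbb R^d$, $q>2$, $b=0$, and $d=o(n^{(q-2)/(q-1)})$. Consider all laws with nonsingular covariance $\Sigma$ for which $\Sigma^{-1/2}X$ satisfies (1). There are estimators $(\hat\mu,\hat\Gamma)$ such that, uniformly over these laws,
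$$
\|\Sigma^{-1/2}\hat\Gamma\Sigma^{-1/2}-I\|_{\rm op}\to_p0,\qquad
\mathbb E\,\mathrm{TV}\{\mathcal L(\hat\mu\mid\hat\Gamma),\mathcal N(\mu,\hat\Gamma/n)\}\to0 .
$$
For $\kappa\ge2\sqrt q$, the condition on $d$ is also necessary.

Hence $\sqrt n\,\hat\Gamma^{-1/2}(\hat\mu-\mu)$ is asymptotically standard normal on all Borel sets. This holds even when $d^2\gg n$, provided $q$ is large enough.

### 6.2 High-confidence control

A total variation bound does not control probabilities below $\varepsilon$. A safeguard restores this control in $\mathbb R^d$. Let $\check\mu$ have error at most $r$ with probability $1-\delta$, where
$$r\ge\sqrt{\gamma/n}\,\{\sqrt d+\sqrt{2\log(1/\delta)}\}.$$
One choice is the trimmed mean of Lugosi and Mendelson (2021). Replace $\hat\mu$ by $\check\mu$ when they are more than $2r$ apart. The result has error at most $3r$ with probability $1-\delta$. By Gaussian concentration, replacement has probability at most $\varepsilon+2\delta$.

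## 7 ALGORITHM

Given $q,b,\gamma,\varepsilon$, set $\eta=\varepsilon/8$ and $R=\max\{3,\lceil q\rceil\}$. Fix $0<a\le1$, depending only on $q$ and $\varepsilon$, with
$$
50Ua^2\le\eta,\qquad 111Ua/\sqrt\eta+3Ua^2/\eta\le\varepsilon/4. \tag{5}
$$

**Algorithm 1 (GHOST with screening).**

1. Split the data into $k=\max\{1,4b\}$ blocks of size $\lfloor n/k\rfloor$. Let $\tilde\mu$ be a geometric median of the block means.
2. Form the scores (3) with $\tau=a\lambda\sigma/\sqrt{1+b}$.
3. Find a largest index set whose subsets $T$ with $|T|\le b$ all satisfy $\sup_{\|v\|=1}\sum_{i\in T}|\langle v,x_i\rangle|\le37a$. Set the other scores to zero.
4. Draw $Y$ by (2), with $N$ capped at $n$. Return $\tilde\mu+\sigma Y$.

This algorithm proves the upper bound in Theorem 4 for $n$ above a constant. For smaller $n$, a draw from $\mathcal N(\tilde\mu,\sigma^2I)$ suffices. The center may use the same observations as the scores. When $b=0$, screening is vacuous, and the cost in $\mathbb R^d$ is $O(nd^2+d^3)$. For $b>0$, screening is a combinatorial search.

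## 8 DISCUSSION

Corollary 5 identifies when robustness, efficiency, and unrestricted Gaussian inference are compatible. Outside this range, a particular test or confidence set may still be valid. The lower bound rules out one Gaussian estimator that serves them all.

GHOST is randomized, and its guarantee averages over the data and the added noise. Subsequent selection may use $\hat\mu$, but may not revisit the raw observations. The constants are large, and we report no experiments. The results therefore do not establish good coverage with a handful of blocks.

Several questions remain. We have no polynomial-time screening rule at the optimal threshold. The unknown-covariance results exclude contamination. Dependent observations, the range $K>n$, and the exact dependence on $\varepsilon$ are not treated.

## A PROOFS

### A.1 Multipliers

*Proof of Proposition 1.* For a standard normal $g$, the identity $H_r(z)=\mathbb E(z+ig)^r$ gives $|H_r(z)|\le(|z|+\sqrt r)^r$. Comparing coefficients with those of $e^{s+s^2/2}$ gives
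$$\sum_{r\ge3}|H_r(1)|/r!\le e^{3/2}-3<3/2.$$

Let $Q_R$ be the $R$-point Gauss–Hermite probability measure. It matches the standard normal moments through degree $2R-1$. Its nodes lie in $[-2\sqrt R,2\sqrt R]$. Put $\zeta=\eta/(27R)=3\sqrt{R/U}$ and $\pi=3\zeta^3$. Define
$$
f(z)=1+\frac z{\sqrt U}-\frac{1-\pi}{\pi}\sum_{r=3}^{R-1}\frac{H_r(1)}{r!}\,U^{-r/2}H_r(z).
$$
At each node, $U^{-r/2}|H_r(z)|\le\zeta^r$ for $r\le R$. Hence $f\ge1/2-\zeta>0$ there. Orthogonality shows that $fQ_R$ is a probability measure.

With probability $1-\pi$, set $(w,u)=(1,1)$. Otherwise, draw $z\sim fQ_R$ and set $(w,u)=(\sqrt Uz,U)$. Orthogonality gives $\mathbb Ew=1$. It also gives $\mathbb Ec_2=0$, since $H_2(1)=0$. For $3\le r<R$, the two branches contribute $(1-\pi)H_r(1)$ and its negative.

Next, $\mathbb Eu\le1+\pi U=1+\eta$ and $|w|\le2\sqrt{RU}\le U$. For $r\ge R$, both branches satisfy $c_r^2\le(9Ur)^r\le(9eU)^rr!$. ∎

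### A.2 Gaussian completion

*Proof of Theorem 2.* First let the dimension be finite. Write $\mathsf H_r$ for the Hermite tensors. Under $\mathcal N(0,I)$, different orders are orthogonal, and $\langle T,\mathsf H_r\rangle$ has squared norm $r!\|T\|^2$ for symmetric $T$.

Suppose $0\le u\|z\|^2<1$. The density of $\mathcal N(wz,I-uz\otimes z)$ relative to $\mathcal N(0,I)$ is square integrable. Its expansion is
$$
\sum_{r\ge0}\frac{c_r(w,u)}{r!}\langle z^{\otimes r},\mathsf H_r\rangle, \tag{6}
$$
where $c_r(w,0)=w^r$. Indeed, the generating function $e^{\langle t,y\rangle-\|t\|^2/2}$ has expectation $\exp(w\langle t,z\rangle-u\langle t,z\rangle^2/2)$ under this law.

Replace the Poisson sum by $M>\lambda$ independent slots. Put $z_j=\iota_jx_j$, where $\iota_j\sim\mathrm{Bernoulli}(\lambda/M)$, and let $\bar z=\lambda\mathbb Ex/M$. Start from $m_0=0$ and $S_0=0$. If $\|S_{j-1}\|_{\rm op}\le1-\eta$, set
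$$
m_j=m_{j-1}+w_jz_j-\bar z,\qquad S_j=S_{j-1}+u_jz_j\otimes z_j .
$$
Otherwise, leave the state unchanged. Each increment of $S_j$ has norm at most $\eta/50$, so $I-S_j$ stays positive. Let $F_j$ be the mixture law $\mathbb E\,\mathcal N(m_j,I-S_j)$. Then $F_0=\mathcal N(0,I)$.

Condition on an active state and write $A=I-S_{j-1}\succeq\eta I$. After translation, the next step compares the mixture $\mathbb E\,\mathcal N(wz,A-uz\otimes z)$ with $\mathcal N(\bar z,A)$. Whiten by $A^{-1/2}$ and apply (6) to both laws.

Their terms of orders zero and one agree. The mixture has no terms of orders $2,\ldots,R-1$. The second law's remaining terms have $L^2$ norm $O(M^{-2})$, uniformly in the state. Moreover,
$$
\|\mathbb E(A^{-1/2}z)^{\otimes r}\|^2\le(\lambda/M)^2\eta^{-r}\|\mathbb Ex^{\otimes r}\|^2
=(\lambda/M)^2\eta^{-r}\,\mathbb E\langle x,x'\rangle^r .
$$
Put $t=25U\langle x,x'\rangle/\eta$, so $|t|\le1/2$. Total variation is at most half the $L^2$ distance of the densities. Therefore,
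$$
\mathrm{TV}(F_j,F_{j-1})
\le\frac\lambda{2M}\Big(\sum_{r\ge R}\mathbb E|t|^r\Big)^{1/2}+O(M^{-2})
\le\frac\lambda M(\mathbb E|t|^R)^{1/2}+O(M^{-2}).
$$
Sum over $j$. The recursion never freezes when the full sum $\sum_ju_jz_j\otimes z_j$ has norm at most $1-\eta$. On that event, its final Gaussian is the conditional law of the slot version of $Y-\lambda\mathbb Ex$. The binomial count converges to $N$ in total variation as $M\to\infty$. This proves the bound.

In infinite dimension, keep the same recursion and project each Gaussian onto finitely many coordinates. Projection does not increase $\|\mathbb Ex^{\otimes r}\|$. The same bound thus holds for every finite marginal. Total variation on the product space is the supremum over these marginals. ∎

### A.3 Operator bounds and the finite-sample law

**Lemma 8.** Let $S$ be a sum of independent positive finite-rank operators of norm at most $L$. Suppose $\|\mathbb ES\|_{\rm op}\le m<t$, with $m>0$. Then
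$$
\mathbb P\{\|S\|_{\rm op}>t\}\le\frac{\operatorname{tr}\mathbb ES}{m}
\min\left\{e^{-(t-m)^2/(2tL)},\ (em/t)^{t/L}\right\}.
$$
The same bound holds for a Poisson sum of iid operators.

*Proof.* Put $g=(e^{sL}-1)/L$. For matrices and $s>0$, Tropp (2015, Chapter 5) proves $\mathbb E\operatorname{tr}e^{sS}\le\operatorname{tr}e^{g\mathbb ES}$. Subtract the identity and use convexity:
$$
(e^{st}-1)\,\mathbb P\{\|S\|_{\rm op}>t\}\le\frac{\operatorname{tr}\mathbb ES}{m}(e^{gm}-1).
$$
Take $s=L^{-1}\log(t/m)$. Then $gm\le st$, so $(e^{gm}-1)/(e^{st}-1)\le e^{gm-st}$. The exponent is $-\{t\log(t/m)-t+m\}/L$, which gives both bounds. Increasing finite-dimensional projections give the operator case. The binomial limit gives the Poisson case. ∎

We use two further facts about (3). If the unnormalized scores have second moment at most $I$ and $\gamma\ge1+8\eta$, then
$$
\|\mathbb ES\|_{\rm op}\le\frac{1+\eta}{(1-\eta)\gamma}\le1-3\eta. \tag{7}
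$$
Also, the Poisson Chernoff bound gives $\mathbb P(N>n)\le e^{-\eta^2n/2}$.

*Proof of Corollary 3.* We have $\|x\|^2\le2\tau^2/n$. For large $C$, the sample size condition gives $U\|x\|^2\le\eta^2/\{50\log(6n/\delta)\}$. In particular, Theorem 2 applies and $\operatorname{tr}\mathbb ES\le n$.

Use (7) and Lemma 8 with $m=1-3\eta$ and $t=1-2\eta$. The first term in Theorem 2 is then at most $\delta/3$. The second is at most $n2^{-R/2}\le\delta/3$. Finally, $\mathbb P(N>n)\le\delta/3$. ∎

### A.4 The upper bound

*Proof of Theorem 4, part 1.* Put $B=1+b$, $\Delta=D/\gamma$, and $\varepsilon'=\varepsilon/20$. Constants $C$ depend only on $q,\kappa,\varepsilon$. We assume $\gamma\ge1+\varepsilon$ and take $\Delta$ below a sufficiently small such constant. Since $K\le n$,
$$
B^2\le K,\qquad Bd\le K,\qquad b\le\sqrt n,\qquad 4b\le n,\qquad K/n\le D .
$$
Call an event *likely* if its probability is at least $1-\varepsilon'$.

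**Step 1: the center.** Each clean block mean has mean squared error at most $2k\kappa^2d/n$. Put $r^2=16k\kappa^2d/(n\varepsilon')$. By Markov's inequality, it is likely that at most $k/8$ of them are farther than $r$ from $\mu$. The adversary affects at most $k/4$ blocks.

If five eighths of the points lie within $r$ of $\mu$, their geometric median lies within $2r$ (Minsker, 2015, Lemma 2.1). Thus it is likely that $\|\tilde\mu-\mu\|\le C\sqrt{K/n}$. On this event,
$$
s:=\frac{\tilde\mu-\mu}{\lambda\sigma}\quad\text{satisfies}\quad\|s\|\le C\sqrt{\Delta/n}. \tag{8}
$$
If $e^{-\eta^2n/2}>\varepsilon'$, then $n\le C$ and $\|\tilde\mu-\mu\|/\sigma\le C\sqrt\Delta$. A draw from $\mathcal N(\tilde\mu,\sigma^2I)$ proves the claim in this case. We may therefore assume that $N\le n$ is likely.

**Step 2: clean scores at the true center.** Extend the clean sample to an infinite iid sequence. Define
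$$
y_i=\frac{X_i-\mu}{\lambda\sigma},\qquad x_i=\Psi_{a/\sqrt B}(y_i),\qquad
\omega^q=\frac{n\kappa^q}{(\lambda\sigma)^q}\le C\Delta^{q/2}K^{(1-q)/2}.
$$
By (1), every unit $v$ satisfies
$$
n\mathbb E|\langle v,y\rangle|^q\le\omega^q,\qquad n\mathbb E\|y\|^q\le\omega^qd^{q/2}. \tag{9}
$$
The same bounds hold for $x$. Since $\mathbb Ey=0$, Hölder's inequality and conditioning give
$$
\lambda\|\mathbb Ex\|\le\omega(\omega\sqrt{Bd}/a)^{q-1}\le C\Delta^{q/2},\qquad
n^2\mathbb E|\langle x,x'\rangle|^q\le\omega^{2q}d^{q/2}\le C\Delta^q. \tag{10}
$$

Form $S$ and $Y$ from these scores. Bound (7) holds, and $\operatorname{tr}\mathbb ES\le Cd$. Split $S=S_1+S_2$ according to whether $\|x_i\|\le a_1$, where $a_1^{-2}=C_1\log(ed)$. For a large constant $C_1$, the first bound in Lemma 8 makes $\|S_1\|_{\rm op}\le1-2\eta$ likely.

For the remaining part, Hölder's inequality gives
$$
\|\mathbb ES_2\|_{\rm op}\le2\omega^2(\omega\sqrt d/a_1)^{q-2}
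\le C\Delta^{q/2}d^{-1/2}\log^{q/2}(ed)\le C\Delta d^{-1/4}=:m .
$$
Use the second bound in Lemma 8 with $t=\eta$ and $L=\eta/50$. The resulting probability is at most $(Cd/m)(em/\eta)^{50}\le C\Delta^{49}$. Hence $\mathbb P\{\|S\|_{\rm op}>1-\eta\}\le2\varepsilon'$. Since $R\ge q$, Theorem 2 and (10) yield
$$
\mathrm{TV}\{\mathcal L(Y),\mathcal N(0,I)\}\le2\varepsilon'+C\Delta^{q/2}. \tag{11}
$$

**Step 3: small subsets.** We show that the following event is likely:
$$
\sup_{\|v\|=1}\ \max_{T\subset[n],\,|T|\le b}\ \sum_{i\in T}|\langle v,x_i\rangle|\le36a. \tag{12}
$$
It suffices to work in finite dimension. Projections preserve (9) and the norm bound, and the projected events decrease to (12). For $1\le j\le b$, set
$$
t_j=9aB^{-1/4}j^{-3/4},\qquad
\ell_j=5\{2+\log(1/\varepsilon')\}+\tfrac12\log(\sqrt K/j),\qquad
\beta_j=j\ell_j/2 .
$$
Suppress the index on these three numbers. For a fixed vector $g$, let
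$$
F(g)=\ell\sum_{i\le n}\mathbf 1\{|\langle g,x_i\rangle|>t\}-ne^\ell\,\mathbb P_x\{|\langle g,x\rangle|>t\}.
$$
Independence gives $\mathbb Ee^{F(g)}\le1$. Integrate over $g\sim\mathcal N(0,I/\beta)$ and apply Markov's inequality. Then use the variational inequality $\int F\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^F\,dP$. Outside probability $\varepsilon'e^{-j}$, all unit $v$ satisfy
$$
\mathbb E_{g\sim\mathcal N(v,I/\beta)}F(g)\le\beta/2+j+\log(1/\varepsilon'). \tag{13}
$$

We bound the subtracted term in this expectation. Put $\varrho=\sqrt B\|x\|/a\le1$. Since $t\sqrt\beta/2\ge3a\sqrt{\ell/B}$,
$$
\mathbb P_g\{|\langle g-v,x\rangle|>t/2\}\le e^{-4.5\ell/\varrho^2}\le Ce^{-3\ell}\varrho^q .
$$
By (9), the subtracted term is therefore at most
$$
e^\ell(2\omega/t)^q+Ce^{-2\ell}(\omega\sqrt{Bd}/a)^q
\le C\Delta^{q/2}j\big\{(j/\sqrt K)^{3(q-2)/4}+1\big\}\le j .
$$

If $|\langle v,x_i\rangle|>t$, its smoothed indicator is at least $1/2$. Suppose there were $j$ such indices. Then (13) would give
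$$\ell j/2\le\ell j/4+2j+\log(1/\varepsilon')\le\ell j(1/4+1/5),$$
which is false. Thus the $j$th largest absolute projection is at most $t_j$. A union bound over $j$ and $\sum_{j\le b}t_j\le36a$ prove (12).

**Step 4: the estimated center.** Let $J$ count the indices $i\le n$ with $\|y_i\|>a/(2\sqrt B)$. By (9), $\mathbb EJ\le C\sqrt K$. The compound Poisson variance formula and (10) give
$$
\mathbb E\Big(\sum_{i\le N}w_i-\lambda\Big)^2\le Cn,\qquad
\mathbb E\Big\|\sum_{i\le N}u_ix_i\Big\|^2\le Cd\le Cn .
$$
Hence each of the following is likely:
$$
J\le C\sqrt n,\qquad \Big|\sum_{i\le N}w_i-\lambda\Big|\le C\sqrt n,\qquad
\Big\|\sum_{i\le N}u_ix_i\Big\|\le C\sqrt n. \tag{14}
$$
Work on the intersection of (8), (12), (14), $\{N\le n\}$, and $\{\|S\|_{\rm op}\le1-\eta\}$. Its complement has probability at most $8\varepsilon'$.

The clean scores at the estimated center are $\tilde x_i=\Psi_{a/\sqrt B}(y_i-s)$. Write $\tilde x_i=x_i-s+e_i$. The score map is $1$-Lipschitz, and $\|s\|\le a/(2\sqrt B)$. Thus $e_i=0$ outside the $J$ counted indices, and $\sum_{i\le n}\|e_i\|\le2J\|s\|\le C\sqrt\Delta$.

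Center the estimator at $\mu$ and divide by $\sigma$. With scores $\tilde x_i$, its conditional mean is $\lambda s+\sum_{i\le N}w_i\tilde x_i$. This differs from the conditional mean of $Y$ by at most
$$
\Big|\lambda-\sum_{i\le N}w_i\Big|\,\|s\|+U\sum_{i\le n}\|e_i\|\le C\sqrt\Delta .
$$
The corresponding change in $S$ has Hilbert–Schmidt norm at most
$$
2\|s\|\Big\|\sum_{i\le N}u_ix_i\Big\|+Un\|s\|^2+3U\sum_{i\le n}\|e_i\|\le C\sqrt\Delta .
$$
These bounds are deterministic on the stated event. They allow $s$ to depend arbitrarily on the sample.

**Step 5: contamination.** Since $b\|s\|\le a$, the scores $\tilde x_i$ satisfy (12) with $37a$. The uncorrupted indices are therefore feasible for screening. Hence screening drops at most $b$ indices.

The final array arises from $(\tilde x_i)$ by removing at most $2b$ clean scores and inserting at most $b$ retained corrupted scores. These form three groups, each satisfying the screening inequality. The conditional mean changes by at most $111Ua$. Every score has squared norm at most $a^2/B$. Thus $S$ changes by at most $3Ua^2$ in Hilbert–Schmidt norm.

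If $A\succeq\eta I$ and $\|A'-A\|_{\rm HS}\le\eta/2$, the Gaussian relative entropy formula and Pinsker's inequality give
$$
\mathrm{TV}\{\mathcal N(m',A'),\mathcal N(m,A)\}\le\|m'-m\|/\sqrt\eta+\|A'-A\|_{\rm HS}/\eta .
$$
Apply this conditionally, with $A=I-S$, and use (5). Together with (11), the total error is at most $10\varepsilon'+\varepsilon/4+C\sqrt\Delta\le\varepsilon$. ∎

### A.5 The lower bound

*Proof of Theorem 4, part 2.* Here $C$ is absolute, $\varepsilon$ is sufficiently small, and $B=1+b$.

The class contains unit-variance Gaussians on a line, with means $0$ and $n^{-1/2}$. Data processing gives
$$2\Phi\{1/(2\sqrt\gamma)\}-1\le2\Phi(1/2)-1+2\varepsilon.$$
Hence $\gamma\ge1-C_0\varepsilon$. For the other bound, put $h=\lfloor d/2\rfloor$ and $c_0=(4+2\sqrt q)^{-1}$.

**Case 1: $h<\max\{B,2\log(1/\varepsilon)\}$.** Let $p=\varepsilon B/n$. Compare the point mass at zero with the law that moves mass $p$ to a point of norm $c_0p^{-1/q}$. Both satisfy (1). Under the second law, the adversary can erase every nonzero observation with probability at least $1-np/B=1-\varepsilon$.

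The two target Gaussians are therefore within $3\varepsilon$ in total variation. This forces $c_0p^{1-1/q}\sqrt{n/\gamma}\le C\varepsilon$. Consequently,
$$
\gamma\ge c_q\varepsilon^{-2/q}(B^2)^{1-1/q}n^{2/q-1}.
$$
In this case $K\le CB^2\log(1/\varepsilon)$. The claim follows after decreasing $c_q$.

**Case 2: $h\ge\max\{B,2\log(1/\varepsilon)\}$.** Work in the first $2h$ coordinates. Set
$$
\nu=\sqrt{\varepsilon Bh},\qquad p=\nu/n,\qquad \pi=\nu/h .
$$
Then $p,\pi\le1$ and $\nu\pi=\varepsilon B$. Choose the largest $\beta\le c_0p^{-1/q}$ for which $\alpha:=p\beta\sqrt{n/\gamma}\le1$.

Draw a uniform $h$-dimensional subspace $V\subset\mathbb R^{2h}$, with projector $\Pi$. Given $V$, independently draw
$$
v\sim\mathcal N(0,\Pi/h),\qquad g_i\sim\mathcal N(0,\Pi),\qquad \iota_i\sim\mathrm{Bernoulli}(p).
$$
Set $X_i=\beta\iota_i(v+g_i)$. Given $(V,v)$, these observations are iid with mean $p\beta v$. If $\|v\|\le2$, every centered unit projection has $L^q$ norm at most $2c_0(2+\sqrt q)=1$. The law then satisfies (1). Also, $\mathbb P(\|v\|>2)\le e^{-h/2}\le\varepsilon$.

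Let $Y=\sqrt{n/\gamma}\,\hat\mu$, computed from this sample and restricted to $\mathbb R^{2h}$. We will prove $\alpha\le C\sqrt\varepsilon$.

*Two couplings.* The guarantee without corruption gives a standard Gaussian $G_0$, independent of $(V,v)$, with
$$\mathbb P(Y\ne\alpha v+G_0)\le2\varepsilon.$$
Now draw marks $m_i\sim\mathrm{Bernoulli}(\pi)$, independently of everything so far. Let $\mathcal F$ be generated by $V$, $v$, the marks, and the marked pairs $(\iota_i,g_i)$.

Fix $\mathcal F$ and consider an adversary facing a fresh iid sample. It overwrites the marked positions with their values under $\mathcal F$, provided this changes at most $b$ observations. Otherwise, it does nothing. The fully overwritten sample has the conditional law of $(X_i)$ given $\mathcal F$. Averaged over $\mathcal F$, the expected number of changes is at most $2np\pi=2\varepsilon B$. The budget is thus exceeded with probability at most $2\varepsilon$.

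The guarantee applies to each of these adversaries when $\|v\|\le2$. It follows that there is a standard Gaussian $G_1$, independent of $\mathcal F$, with
$$
\mathbb P(Y\ne\alpha v+G_1)\le4\varepsilon. \tag{15}
$$

*Truncation.* Put $J=\sum_i\iota_i$. Let $\bar Y$ equal $Y$ on the event
$$
\|Y\|^2\le25h,\qquad J\le h,\qquad
\Big\|\sum_i\iota_i(v+g_i)\otimes(v+g_i)\Big\|_{\rm op}\le25h,
$$
and zero otherwise. This event depends only on the data and $Y$.

We have $\mathbb P(J>h)\le\mathbb EJ(J-1)/h^2\le\varepsilon$. A standard Gaussian matrix with at most $h$ rows and columns has norm at most $3\sqrt h$ outside probability $e^{-h/2}$ (Vershynin, 2018, Section 7.3). Together with Gaussian norm concentration, this shows that
$$
\mathcal E=\{\bar Y=\alpha v+G_0,\ \|v\|\le2\}
$$
satisfies $\mathbb P(\mathcal E^c)\le C\varepsilon$. Define $Y^*=\bar Y\mathbf 1_{\mathcal E}$.

*Energy in the observed span.* Write $\bar Y=y+y'$, where $y$ lies in the span of the data and $y'$ is orthogonal to it. Let $Q=2\Pi-I$. Since the data lie in $V$,
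$$
\langle\bar Y,Q\bar Y\rangle=\|y\|^2+T,\qquad T=\langle y',Qy'\rangle .
$$
Given the data and $Y$, the law of $V$ is invariant under orthogonal maps that fix the data. On $\{J\le h\}$, its unobserved part is thus a uniform $(h-J)$-dimensional subspace in dimension $2h-J$.

For $y'\ne0$, the ratio $T/\|y'\|^2$ therefore has the conditional law of $2\,\mathrm{Beta}\{(h-J)/2,h/2\}-1$. This is interpreted as $-1$ when $J=h$. Its mean is $-J/(2h-J)$, and its variance is at most $2/h$. Using $\|y'\|^2\le25h$ gives
$$
\mathbb ET\ge-C\nu,\qquad \|T\|_{L^2}\le C(\sqrt h+\nu).
$$
The variable $T_0=\langle\alpha v+G_0,Q(\alpha v+G_0)\rangle$ has mean $\alpha^2$, because $\operatorname{tr}Q=0$. Its $L^2$ norm is at most $C\sqrt h$. On $\mathcal E$, we have $\|y\|^2=T_0-T$. Cauchy–Schwarz and $\sqrt{\varepsilon h}\le\nu$ now give
$$
\mathbb E[\|y\|^2\mathbf 1_{\mathcal E}]\le\alpha^2+C\nu. \tag{16}
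$$

*Correlation with the rare observations.* Let $\Lambda=\sum_i\iota_ig_i$. Given $V$, the data, and $Y$, Gaussian conjugacy shows that
$$\Lambda-hv\sim\mathcal N\{0,(J+h)\Pi\}.$$
Thus $\langle\bar Y,\Lambda-hv\rangle$ has mean zero and $L^2$ norm at most $Ch$. Also, $\langle\alpha v+G_0,v\rangle$ has mean $\alpha$ and $L^2$ norm at most $C$. Restricting both variables to $\mathcal E$ yields
$$
\mathbb E\langle Y^*,\Lambda\rangle\ge h(\alpha-C\sqrt\varepsilon),\qquad
\|\langle Y^*,\Lambda\rangle\|_{L^2}\le Ch. \tag{17}
$$
Next write $g_i=(v+g_i)-v$. The truncation and (16) give
$$
\mathbb E\sum_i\iota_i\langle Y^*,g_i\rangle^2
\le50h\,\mathbb E[\|y\|^2\mathbf 1_{\mathcal E}]+200h\,\mathbb EJ
\le Ch(\alpha^2+\nu). \tag{18}
$$

*The marked observations.* Put $\Lambda_m=\sum_im_i\iota_ig_i$ and $Z=\langle Y^*,\Lambda_m\rangle$. The marks are independent of $(Y^*,\iota,g)$. Since $\pi h=\nu$, bounds (17) and (18) imply
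$$
\mathbb EZ\ge\nu(\alpha-C\sqrt\varepsilon),\qquad \mathbb EZ^2\le C(\nu^2+\nu\alpha^2).
$$
In contrast, $Z'=\langle\alpha v+G_1,\Lambda_m\rangle$ has mean zero, because $\Lambda_m$ is $\mathcal F$-measurable and centered given $(V,v)$. Its second moment is $\nu\pi(\alpha^2+h)\le2\nu^2$.

By (15) and the truncation bounds, $\mathbb P(Z\ne Z')\le C\varepsilon$. Cauchy–Schwarz therefore gives
$$
\nu(\alpha-C\sqrt\varepsilon)\le C\sqrt\varepsilon\,(\nu+\alpha\sqrt\nu).
$$
Since $\nu\ge\sqrt\varepsilon$, we obtain $\alpha\le C\sqrt\varepsilon+C\varepsilon^{1/4}\alpha$. For small $\varepsilon_0$, this implies $\alpha\le C\sqrt\varepsilon<1$.

The choice of $\beta$ now forces $\beta=c_0p^{-1/q}$. Hence
$$
\gamma\ge c_q\varepsilon^{-1}np^{2-2/q}=c_q\varepsilon^{-1/q}(Bh)^{1-1/q}n^{2/q-1}.
$$
Finally, $K\le3Bh$ in this case. ∎

*Proof of Corollary 5.* Condition 3 says that $D\to0$, which gives $K\le n$ eventually. Let $\varepsilon_n\to0$ slowly in part 1 of Theorem 4 to obtain condition 1. Condition 1 implies condition 2.

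Under condition 2, part 2 gives $D\to0$ along indices with $K\le n$. If $K>n$, decrease $d$ or $b$ one unit at a time until $n/4\le K\le n$. This only makes the problem easier. The new $D$ is at least $n^{1/q}/4$, so such indices cannot occur infinitely often. ∎

### A.6 Estimated covariances

*Proof of Corollary 6.* Reserve $n_0=\lceil\eta n\rceil$ pairs. Let $\tilde\mu$ be their sample mean. Put $Z_i=(X_{2i}-X_{2i-1})/\sqrt2$ and $\hat\Sigma=n_0^{-1}\sum_iZ_i\otimes Z_i$. The bounded differences inequality gives $\|\tilde\mu-\mu\|^2\le\rho$ outside probability $\delta/2$.

Let $L=2/\rho$ and
$$A_i=(\Sigma+\rho I)^{-1/2}(Z_i\otimes Z_i-\Sigma)(\Sigma+\rho I)^{-1/2}.$$
These centered operators satisfy $\|A_i\|_{\rm op}\le L$, $\|\mathbb EA_i^2\|_{\rm op}\le L$, and $\operatorname{tr}\mathbb EA_i^2\le L^2$. Apply the intrinsic Bernstein inequality (Tropp, 2015, Chapter 7) to increasing finite-dimensional projections. Their average has norm at most $\eta$ outside probability $C'L\exp(-c\,n_0\eta^2/L)$, with $c,C'$ absolute. This is at most $\delta/2$ for large $C$.

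On both events, $A=(\hat\Sigma+\rho I)/(1-\eta)$ satisfies
$$
\mathbb E(X-\tilde\mu)\otimes(X-\tilde\mu)\preceq\Sigma+\rho I\preceq A\preceq\frac{1+\eta}{1-\eta}(\Sigma+\rho I).
$$
Apply Corollary 3 to $A^{-1/2}X$ with $\tau=2/\sqrt\rho$, using the remaining $n'\ge(1-4\eta)n$ observations. No score is clipped. Transform back and take $\hat\Gamma=(1+8\eta)(n/n')A$. ∎

*Proof of Corollary 7.* Reserve $n_0=\lceil\sqrt{dn}\rceil$ pairs and form $Z_i$ as above. Write $P_0$ for their empirical law. Let $\alpha=(d/n_0)^{1/4}\to0$.

The expected uniform empirical error over half-spaces is $O(\sqrt{d/n_0})$ (Vershynin, 2018, Theorem 8.3.23). Hence, with probability tending to one, $P_0$ has error at most $\alpha$ on every set $\{z:\langle v,z\rangle^2>t\}$. Define
$$
\hat s(v)=\int_0^\infty\big(P_0\{\langle v,Z\rangle^2>t\}-\alpha\big)_+\,dt .
$$
On that event, Hölder's inequality gives
$$
(1-\rho)\,v^\top\Sigma v\le\hat s(v)\le v^\top\Sigma v\quad\text{for all }v,\qquad
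\rho=2\kappa^2(2\alpha)^{1-2/q}\to0 .
$$

In a fixed enumeration, take the first rational positive definite $A$ with
$$\hat s(v)/(1-\rho)\le v^\top Av\le\hat s(v)/(1-\rho)^3\quad\text{for all }v.$$
Take $A=I$ if none exists. On the good event, any rational matrix between $\Sigma/(1-\rho)$ and $\Sigma/(1-\rho)^2$ qualifies. Every qualifying matrix satisfies $\Sigma\preceq A\preceq\Sigma/(1-\rho)^3$.

Conditionally on such a pilot, $A^{-1/2}X$ satisfies (1). Apply Corollary 5 to the remaining $n'=n-2n_0$ observations and transform back. Set $\hat\Gamma=\gamma_{n'}(n/n')A$. Both conclusions follow.

For necessity, start with any law in $\mathcal P(q,\sqrt q,d)$ and add independent $\mathcal N(0,I)$ noise to each observation. The new covariance lies between $I$ and $2I$. The whitened law satisfies (1) with $\kappa=2\sqrt q$. If the asserted estimators exist, then $\hat\Gamma\preceq3I$ with probability tending to one. Adding $\mathcal N\{0,(3I-\hat\Gamma)_+/n\}$ to $\hat\mu$ gives a $(3,o(1))$-Gaussian estimator. Corollary 5 then forces $d=o(n^{(q-2)/(q-1)})$. ∎
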